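# The Precision of Community-based Greedy Algorithms on Partitions that Preserve Single-Node Influence

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Community-based algorithms for influence maximization split a network into communities and then choose $K$ seeds as if no influence passed between them. The Community-based Greedy Algorithm (CGA) of Wang, Cong, Song and Xie accepts a partition after a test on single nodes, and was stated to have an approximation guarantee independent of $K$. We ask what a test on single nodes actually guarantees for $K$ seeds in the Independent Cascade model.

We show that the stated guarantee is false, and we bound the true loss from both sides. Suppose that the influence of every node is at most $1+\varepsilon$ times its influence inside its community. On directed networks the worst-case loss factor is $\Theta(1+\varepsilon K)$. On symmetric networks it is $\Theta(\sqrt K)$ for each fixed $\varepsilon>0$, and $\Theta(\varepsilon+\sqrt{\varepsilon K})$ uniformly over $\varepsilon\ge1$. Under a stronger single-node test, modeled on the combination step of CGA, the loss on symmetric networks is $\Theta(1+\varepsilon+\varepsilon\sqrt{K/(1+\varepsilon)})$ for all $\varepsilon>0$. Greedy selection attains these bounds, and no algorithm that sees only the edges inside communities improves on them by more than a constant factor. The upper bounds for symmetric networks use the recently proved Kozma–Nitzan inequality from percolation theory.

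### Categories and Subject Descriptors

F.2.2 [**Analysis of Algorithms and Problem Complexity**]: Non-numerical Algorithms and Problems

### General Terms

Algorithms, Theory

### Keywords

Influence Maximization, Community Partition, Percolation

## 1. INTRODUCTION

Influence maximization asks for $K$ nodes from which a random cascade reaches as many nodes as possible in expectation. The greedy algorithm finds a $(1-1/e)$-approximation [9], but it has to evaluate cascades over the whole network. Wang et al. [17] proposed to evaluate them inside communities instead. Their algorithm CGA detects communities, merges those that exchange too much influence, and selects seeds greedily in the resulting pieces.

Their analysis has two steps. The first (Lemma 1 of [17]) says that a single node keeps a $1/(1+\varepsilon)$ fraction of its influence inside its community. Here $\varepsilon=\Delta d\,\theta$ is determined by the merging threshold $\theta$ and a boundary parameter $\Delta d$. The second (Theorem 1 of [17]) concludes that the $K$ selected nodes form a $(1-e^{-1/(1+\varepsilon)})$-approximation.

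This paper is about the passage from the first step to the second. *If a partition nearly preserves the influence of each node, how well does it preserve the influence of $K$ nodes?* The question matters because a partition can be checked on $N$ single nodes, but hardly on $\binom NK$ seed sets.

The difficulty is overlap. Several nodes may reach the same audience inside their community and different audiences outside it. Each node then looks well approximated, although the set is not. In a directed network this costs a factor of order $K$, and it refutes the guarantee of [17]. In a symmetric network, nodes that share an audience also reach one another through it, so each of them inherits some of the outside influence of the others. We show that this effect reduces the cost to order $\sqrt K$, and no further.

We consider two tests, defined in Section 3. A partition is *$\varepsilon$-faithful* if it satisfies the conclusion of Lemma 1 of [17]. It is *$\varepsilon$-sealed* if it satisfies a rigorous form of the boundary estimate used to derive that lemma. Sealed partitions are faithful. The *loss factor* is the optimal influence divided by the influence obtained.

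Our contributions are the following.

First, we determine the worst-case loss factor of CGA on a given partition, up to absolute constants, in three settings:

| Network | Partition | Loss factor |
|---|---|---|
| directed | faithful or sealed, $\varepsilon>0$ | $\Theta(1+\varepsilon K)$ |
| symmetric | faithful, $\varepsilon\ge1$ | $\Theta(\varepsilon+\sqrt{\varepsilon K})$ |
| symmetric | sealed, $\varepsilon>0$ | $\Theta\big(1+\varepsilon+\varepsilon\sqrt{K/(1+\varepsilon)}\big)$ |

The lower bounds hold for every algorithm that sees only the edges inside communities, even with randomness and unlimited time. For faithful partitions of symmetric networks with $\varepsilon<1$, we place the loss between orders $1+\varepsilon\sqrt K$ and $1+\sqrt{\varepsilon K}$. These agree for fixed $\varepsilon$, but we do not close the gap as $\varepsilon\to0$.

Second, we bound the error for every seed set. In a symmetric network with an $\varepsilon$-sealed partition, the influence of any $K$ nodes is at most $1+\varepsilon(1+\sqrt K)$ times their influence inside communities. The factor can be arbitrarily close to $1+\frac{\varepsilon}{2}\sqrt{K-1}$, even on a tree. Testing all sets of up to $\sqrt K$ nodes does not improve this order. A bound independent of $K$ does hold when any two members of a community reach each other with probability bounded away from zero.

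Both contributions use correlation inequalities for percolation. The main consequence we draw from them is that, in a symmetric network, the probability that $K$ seeds activate a node is within a factor $1+\sqrt K$ of a fixed nonnegative combination of the $K$ single-seed probabilities.

Section 2 discusses earlier work and Section 3 states the problem. Section 4 gives the counterexample and the upper bounds. Section 5 constructs the worst-case networks, and Section 6 concludes.

## 2. RELATED WORK

Kempe et al. [9] show that influence is monotone and submodular, so that the greedy analysis of Nemhauser et al. [13] applies. The closest work to ours is that of Wang et al. [17], from which we take the algorithm and the idea of testing a partition on single nodes. Song et al. [15] develop that approach further. Umrawal et al. [16] also solve communities separately and then divide the budget among them.

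Angell and Schoenebeck [1] use community structure for nonsubmodular cascades, and Balkanski et al. [3] use it to select seeds from samples in block models. De Azevedo and Hennebelle [6] obtain an $O(\sqrt K)$ bound on undirected graphs for a different quantity, the advantage of adaptive over nonadaptive seeding. For our question, the best valid bound that we know from earlier techniques is the bound $O(1+\varepsilon K)$ given by a union bound.

Our tools come from percolation. Kozma and Nitzan [10] conjectured the inequality stated as Fact 1 below. It was proved in 2026 [11, 14], and expositions are given by Blanc-Renaudie [5] and Gouéré [8]. Gladkov [7] proved that three nodes are all connected with probability at most $\sqrt8$ times the square root of the product of their pairwise connection probabilities. Our Lemma 3 is a variant of his inequality in which one node is replaced by a set.

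Estimating a hitting probability through an energy-minimizing measure and a second moment is classical. See Lyons [12] for percolation on trees and Benjamini et al. [4] for Markov chains. Asselah et al. [2] study a capacity for high-dimensional lattice percolation. We need a single measure that serves all target nodes of an arbitrary graph, and we determine the order of the error that this forces.

## 3. PRELIMINARIES AND PROBLEM STATEMENT

Table 1 collects the notation. We write $R(v)$ for $R(\{v\})$, and similarly for other set functions. Unlike [17], we do not divide influence by the number of nodes. This changes no ratio.

**Table 1: Notation**

| Notation | Description |
|---|---|
| $\mathcal G$, $\lambda_{uv}$ | A finite network and the probability of its arc $(u,v)$ |
| $\mathcal C$ | A partition of the nodes into communities |
| $\mathcal G_{\mathcal C}$ | $\mathcal G$ without its *cut arcs*, the arcs between communities |
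| $P(A,x)$, $P_{\mathcal C}(A,x)$ | Probability that $A$ activates $x$ in $\mathcal G$, in $\mathcal G_{\mathcal C}$ |
| $R(A)$, $R_{\mathcal C}(A)$ | $\sum_xP(A,x)$ and $\sum_xP_{\mathcal C}(A,x)$ |
| $X(A)$ | Exit influence of $A$ |
| $\mathcal I$, $\mathcal I^*$ | Output of CGA, and a $K$-set maximizing $R$ |

**Independent Cascade Model.** Each arc $(u,v)$ is *live* independently with probability $\lambda_{uv}$. A seed set $A$ activates the nodes that it reaches along live arcs, including its own members [9].

The network is *symmetric* if $\lambda_{uv}=\lambda_{vu}$ for all $u,v$. In the model of [17] this holds when a pair of users has the same weight in both directions. A cascade examines at most one of two opposite arcs. So in a symmetric network we may replace the two arcs by one undirected edge, live with the same probability. We write $A\leftrightarrow x$ if a live path joins $A$ to $x$, so that $P(A,x)=\Pr[A\leftrightarrow x]$.

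**DEFINITION 1. (Exit Influence.)** *For a node $y$ and a set $A$, let*
$$\mu(y)=\sum_{u:\ (y,u)\text{ is a cut arc}}\lambda_{yu}R(u),\qquad X(A)=\sum_yP_{\mathcal C}(A,y)\,\mu(y).$$

**DEFINITION 2. (Faithful and Sealed Partitions.)** *Let $\varepsilon>0$. The partition is $\varepsilon$-faithful if $R(v)\le(1+\varepsilon)R_{\mathcal C}(v)$ for every node $v$. It is $\varepsilon$-sealed if $X(v)\le\varepsilon R_{\mathcal C}(v)$ for every node $v$.*

The second condition follows the reasoning of [17]. Suppose that, in expectation, at most $\Delta d$ live cut arcs leave the cascade of $v$ inside its community, and that each can lead only to a node of influence at most $\theta R_{\mathcal C}(v)$. Then $X(v)\le\Delta d\,\theta R_{\mathcal C}(v)$.

We make two changes to the test in [17]. We count all cut arcs, including those that rarely transmit. We also charge the outside node its full influence, since a cascade can return to the community. With these changes the estimate is rigorous.

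**LEMMA 1.** *For every set $A$, $R(A)\le R_{\mathcal C}(A)+X(A)$. In particular, an $\varepsilon$-sealed partition is $\varepsilon$-faithful.*

**PROOF.** Let $Z$ be the set activated by $A$ in $\mathcal G_{\mathcal C}$. Suppose that a node $x\notin Z$ is activated in $\mathcal G$, and let $y$ be the last node of $Z$ on a live path from $A$ to $x$. The next arc $(y,u)$ is a cut arc, and the rest of the path avoids $Z$.

Conditioning on $Z$ affects only the non-cut arcs with tail in $Z$. Hence, given $Z$, the node $x$ is activated with probability at most $\sum_{y\in Z}\sum_u\lambda_{yu}P(u,x)$, where $(y,u)$ ranges over cut arcs. Sum over $x$ and average over $Z$. □

**Problem Statement.** A *community-based algorithm* receives $K$, $\varepsilon$, $\mathcal C$ and $\mathcal G_{\mathcal C}$, and returns a set $J$ of at most $K$ nodes. It may be randomized. Its *loss factor* is $R(\mathcal I^*)/\mathbb E R(J)$. We seek the supremum of this factor over networks with a faithful or sealed partition, both for CGA and for the best such algorithm. We also seek the supremum of $R(S)/R_{\mathcal C}(S)$ over sets $S$ of $K$ nodes.

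## 4. FROM SINGLE NODES TO TOP-$K$ NODES

We begin with the algorithm and a counterexample to its stated guarantee. We then compare $R$ with $R_{\mathcal C}$ on arbitrary seed sets, and finally analyze the output of CGA.

### 4.1 CGA and Its Stated Guarantee

At each step, the dynamic program of [17] chooses the community that offers the largest marginal gain and takes its best node. Since $R_{\mathcal C}$ is additive over communities, this is the greedy algorithm for $R_{\mathcal C}$. We assume that gains are evaluated exactly. By [13] and submodularity, for all $|S|\le K$ and all nodes $v$,
$$R_{\mathcal C}(S)\le\tfrac{e}{e-1}R_{\mathcal C}(\mathcal I),\qquad R_{\mathcal C}(v)\le R_{\mathcal C}(\mathcal I),\qquad R_{\mathcal C}(\mathcal I\cup\{v\})-R_{\mathcal C}(\mathcal I)\le\frac{R_{\mathcal C}(\mathcal I)}K.\tag{1}$$
The last inequality holds because the remaining gain of $v$ is at most each of the $K$ greedy gains.

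The following example runs the whole of CGA, including community detection, with $K=10$ and $\theta=0.01$. All arcs have probability 1.

1. The network has a *core* of 100 nodes with all arcs between them. Each of ten *spokes* has arcs to the entire core and to 100 sinks of its own. There are also nine separate complete digraphs on four nodes.

2. In label propagation, break ties toward the smallest label, and let sinks keep their labels. After two rounds the core and the spokes form one community. Each four-node digraph is a community, and so is each sink. The only cut arcs lead from spokes to sinks, and their combination entropy is $1/100$. This does not exceed $\theta$, so nothing is merged.

3. Here $\Delta d=100$, so $\Delta d\,\theta=1$. The partition is 1-sealed, and Lemma 1 of [17] holds for it. Theorem 1 of [17] therefore promises a fraction $1-e^{-1/2}>0.39$ of the optimum.

4. CGA picks one spoke and then one node from each four-node digraph. It activates $201+36=237$ nodes. The ten spokes together activate 1110 nodes, and $237/1110<0.22$.

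The proof in [17] applies its Lemma 1 to marginal gains, for which that lemma does not hold. Once one spoke is chosen, another has marginal gain 1 in its community and 101 in the network.

### 4.2 Seed Sets in Symmetric Networks

All networks in this subsection are symmetric.

#### 4.2.1 Two Correlation Inequalities

We use the Kozma–Nitzan inequality [10, Conjecture 1], proved in [11, 14]. See [8, Theorem 1].

**FACT 1.** *In a finite undirected graph whose edges are live independently with arbitrary probabilities, for all nodes $x,b$ and every nonempty set $A$,*
$$\Pr[x\leftrightarrow b]\ \ge\ \Pr[x\leftrightarrow A]\,\min_{a\in A}\Pr[a\leftrightarrow b].$$

**LEMMA 2.** *Let $f$ be either $f(x)=P(B,x)$ for a set $B$, or $f(x)=\sum_vw_vP(v,x)$ for weights $w_v\ge0$. Then $f(x)\ge P(A,x)\min_{a\in A}f(a)$ for every node $x$ and nonempty set $A$.*

**PROOF.** Add a new node $b$, joined to each node $v$ with probability $r_v$. This can only increase $\Pr[x\leftrightarrow A]$. In the enlarged graph,
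$$\Pr[x\leftrightarrow b]=\mathbb E\Big[1-\prod_{v}(1-r_v)\Big],$$
where the product runs over the nodes connected to $x$ in the original graph. Apply Fact 1. The first case follows by taking $r$ to be the indicator of $B$. For the second, take $r_v=\delta w_v$, so that $\Pr[x\leftrightarrow b]=\delta f(x)+O(\delta^2)$. Divide by $\delta$ and let $\delta\to0$. □

The next lemma is the set form of Gladkov's inequality [7] that we need. We include a proof.

**LEMMA 3.** *For all nodes $a,b$ and every nonempty set $D$,*
$$\Pr[a\leftrightarrow b,\ a\leftrightarrow D]\le2\sqrt{P(a,b)\,P(D,a)\,P(D,b)}.$$

**PROOF.** Put $\alpha=P(D,a)$, $\beta=P(D,b)$ and $q=\Pr[a\leftrightarrow D,\ b\leftrightarrow D]$. Let $s$ be any number that is at least the probability of a live path from $a$ to $b$ avoiding $D$. We first show that
$$q\le\alpha\beta+s.\tag{2}$$
If $a$ or $b$ lies in $D$, then $q=\alpha\beta$. Otherwise, condition on the component $Z$ of $a$ in the live graph with $D$ removed, and on the edges between $Z$ and $D$. This decides whether $a\leftrightarrow D$. If $b\notin Z$, then $b\leftrightarrow D$ requires a live path that avoids $Z$, and this has conditional probability at most $\beta$. Since $\Pr[b\in Z]\le s$, inequality (2) follows.

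Next we claim that
$$\alpha\beta\le s\quad\Longrightarrow\quad q\le2\sqrt{s\alpha\beta}.\tag{3}$$
Fix $s$, and use induction on the number of edges with an endpoint outside $D$. If no edge joins $D$ to its complement, then $q=\alpha\beta\in\{0,1\}$ and (3) is clear.

Otherwise take an edge $\{y,z\}$ with $y\in D$ and $z\notin D$, and let its probability $r$ vary. This does not affect paths that avoid $D$. The quantities $q,\alpha,\beta$ are nonnegative, nondecreasing and affine in $r$. So the condition $\alpha\beta\le s$ holds on an interval $[0,r_1]$ containing the original value of $r$. The geometric mean is concave, so $q-2\sqrt{s\alpha\beta}$ is convex in $r$. It therefore suffices to check the endpoints.

- At $r=0$, delete the edge and apply the induction hypothesis.
- If $r_1=1$, then at $r=1$ reaching $D$ is equivalent to reaching $D\cup\{z\}$. Apply the induction hypothesis to this larger set, for which $s$ is still admissible.
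- If $r_1<1$, then $\alpha\beta=s$ at $r_1$, and (2) gives $q\le2s=2\sqrt{s\alpha\beta}$.

This proves (3). Now take $s=P(a,b)$. The probability in the lemma is at most $\min(q,s)$. If $\alpha\beta\le s$, apply (3). Otherwise $s\le\sqrt{s\alpha\beta}$. □

#### 4.2.2 A Linear Surrogate for a Seed Set

We now replace a seed set by a weighted sum of single seeds. The weights depend only on the connection probabilities between the seeds.

**LEMMA 4.** *Let $S$ be a nonempty set of at most $K$ nodes, and let $\rho=\min_{a,b\in S}P(a,b)$. Put $F=1+\min\{\sqrt K,\,2/\sqrt\rho\}$, with $2/0=\infty$. There are weights $w_a\in[0,1]$, $a\in S$, such that for every node $x$,*
$$P(S,x)\le\sum_{a\in S}w_aP(a,x),\tag{4}$$
$$\sum_{a\in S}w_aP'(a,x)\le F\cdot P'(S,x).\tag{5}$$
*Here $P'$ refers to the network itself or to any network obtained from it by deleting edges.*

**PROOF.** Let $w$ minimize
$$Q(w)=\sum_{a,b\in S}w_aw_bP(a,b)-2\sum_{a\in S}w_a$$
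over $w\ge0$. The minimum exists because $Q(w)\ge\sum_a(w_a^2-2w_a)$. Put $U(x)=\sum_aw_aP(a,x)$. Since $\partial Q/\partial w_a=2(U(a)-1)$, we have $U(a)\ge1$ for all $a\in S$, with equality when $w_a>0$. In particular $w_a\le1$. Lemma 2 now gives (4).

The same optimality conditions give
$$\mathcal E:=\sum_{a\ne b}w_aw_bP(a,b)=\sum_aw_a\big(U(a)-w_a\big)=\sum_aw_a(1-w_a)\le K/4.$$
Some $w_a$ is positive, and for that $a$ we have $1=U(a)\ge\rho\sum_bw_b$. So also $\mathcal E\le1/\rho$. Hence $1+2\sqrt{\mathcal E}\le F$.

For (5), work in the smaller network. Let $Y=\sum_aw_a\mathbf 1[a\leftrightarrow x]$ and $u=\mathbb EY$, and assume $u>0$. Apply Lemma 3 with $D=\{x\}$, then $P'\le P$, and then the Cauchy–Schwarz inequality:
$$\begin{aligned}
\mathbb EY^2&\le u+2\sum_{a\ne b}w_aw_b\sqrt{P(a,b)\,P'(a,x)\,P'(b,x)}\\
&\le u+2\sqrt{\mathcal E}\,\Big(\sum_{a,b}w_aw_bP'(a,x)P'(b,x)\Big)^{1/2}=(1+2\sqrt{\mathcal E})\,u.
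\end{aligned}$$
Therefore $P'(S,x)\ge\Pr[Y>0]\ge u^2/\mathbb EY^2\ge u/F$. □

**THEOREM 1.** *Let $\mathcal G$ be symmetric and $|S|\le K$.*

*(a) If $\mathcal C$ is $\varepsilon$-faithful, then $R(S)\le(1+\varepsilon)(1+\sqrt K)\,R_{\mathcal C}(S)$.*

*(b) If $\mathcal C$ is $\varepsilon$-sealed, then $R(S)\le\big(1+\varepsilon(1+\sqrt K)\big)R_{\mathcal C}(S)$.*

*If $P_{\mathcal C}(a,b)\ge\rho>0$ whenever $a$ and $b$ share a community, then $\sqrt K$ can be replaced by $2/\sqrt\rho$ in both bounds.*

**PROOF.** For (a), apply Lemma 4 to $\mathcal G$, with $\mathcal G_{\mathcal C}$ as the smaller network. Summing (4) and (5) over $x$ gives
$$R(S)\le\sum_aw_aR(a)\le(1+\varepsilon)\sum_aw_aR_{\mathcal C}(a)\le(1+\varepsilon)F\,R_{\mathcal C}(S).$$

For (b), apply Lemma 4 to $\mathcal G_{\mathcal C}$. Multiply (4) by $\mu(x)$ before summing. This gives
$$X(S)\le\sum_aw_aX(a)\le\varepsilon\sum_aw_aR_{\mathcal C}(a)\le\varepsilon F\,R_{\mathcal C}(S),\tag{6}$$
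and Lemma 1 finishes the proof.

For the last statement, apply these arguments to the part of $S$ in each community, where $F\le1+2/\sqrt\rho$. Add the results, using that $R$ is subadditive and that $R_{\mathcal C}$ is additive over communities. □

### 4.3 Precision Analysis of CGA

Theorem 1 and (1) bound the loss factor by $O(\varepsilon\sqrt K)$ when $\varepsilon\ge1$. CGA does better than this, because its seeds also spread across the boundaries that it ignores. We use this in part (b) below. An optimal seed that is rarely connected to $\mathcal I$ has little influence, since otherwise greedy would have preferred it. The other optimal seeds are reached by $\mathcal I$ often enough for Fact 1 to apply.

**THEOREM 2.** *The loss factor $R(\mathcal I^*)/R(\mathcal I)$ of CGA is at most*

*(a) $\frac e{e-1}+\varepsilon K$, if $\mathcal C$ is $\varepsilon$-faithful;*

*(b) $\frac e{e-1}+2\varepsilon+4\sqrt{\varepsilon K}$, if $\mathcal G$ is symmetric and $\mathcal C$ is $\varepsilon$-faithful;*

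*(c) $\frac e{e-1}\big(1+\varepsilon+\varepsilon\sqrt K\big)$, if $\mathcal G$ is symmetric and $\mathcal C$ is $\varepsilon$-sealed.*

**PROOF.** Put $m=R_{\mathcal C}(\mathcal I)\le R(\mathcal I)$. Part (c) follows from Theorem 1(b) and (1).

If $S$ activates a node in $\mathcal G$ but not in $\mathcal G_{\mathcal C}$, then so does some single member of $S$. Hence a faithful partition satisfies
$$R(S)\le R_{\mathcal C}(S)+\varepsilon\sum_{a\in S}R_{\mathcal C}(a).\tag{7}$$
Together with (1), this gives (a).

For (b), let $\pi(x)=P_{\mathcal C}(\mathcal I,x)$, so that $\sum_x\pi(x)=m$. Fix a node $v$. By Lemma 3 in $\mathcal G_{\mathcal C}$,
$$\Pr\nolimits_{\mathcal C}[v\leftrightarrow x,\ v\leftrightarrow\mathcal I]\le2\sqrt{P_{\mathcal C}(v,x)\pi(v)\pi(x)}\le\tfrac12P_{\mathcal C}(v,x)+2\pi(v)\pi(x).$$
The sum over $x$ of $\Pr_{\mathcal C}[v\leftrightarrow x,\ v\not\leftrightarrow\mathcal I]$ is the marginal gain of $v$, which is at most $m/K$ by (1). Summing over $x$ therefore gives $R_{\mathcal C}(v)\le m/K+\frac12R_{\mathcal C}(v)+2\pi(v)m$, that is,
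$$R_{\mathcal C}(v)\le2m/K+4\pi(v)\,m.\tag{8}$$

Let $p=1/(2\sqrt{\varepsilon K})$. Split $\mathcal I^*$ into $S_1=\{a\in\mathcal I^*:\pi(a)<p\}$ and the remainder $S_2$. By (7), (1) and (8),
$$R(S_1)\le\Big(\tfrac e{e-1}+2\varepsilon+4\varepsilon Kp\Big)m.$$
Every $a\in S_2$ has $P(\mathcal I,a)\ge p$. Lemma 2 in $\mathcal G$ gives $P(\mathcal I,x)\ge p\,P(S_2,x)$ for all $x$, so $R(S_2)\le R(\mathcal I)/p$. Finally, $R(\mathcal I^*)\le R(S_1)+R(S_2)$ and $4\varepsilon Kp=1/p=2\sqrt{\varepsilon K}$. □

*Remarks:* The last statement of Theorem 1 recovers a guarantee of the kind sought in [17]. Suppose that the network is symmetric, the partition is $\varepsilon$-faithful, and any two members of a community activate each other inside it with probability at least $\rho$. Then CGA has loss factor at most $\frac e{e-1}(1+\varepsilon)(1+2/\sqrt\rho)$ for every $K$.

## 5. WORST-CASE NETWORKS

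We now show that the bounds of Section 4 have the right order in the settings listed in Section 1. The partitions here are given as part of the instance. We do not claim that a particular detection method would produce them.

### 5.1 Setup

The main construction is a tree. Fix integers $k,t\ge1$, a probability $p\in(0,1]$, and a number $c$ with
$$0<c<c_0:=\frac{\varepsilon}{1/p+kp+t-1}.\tag{9}$$
All asymptotic notation in this section refers to $n\to\infty$ with the other parameters fixed.

A hub $h$ is joined to $n$ spokes by edges of probability $p$. The hub and spokes form one community $C_0$. A set $B$ of $k$ spokes is *hidden*. Each hidden spoke has $n^3$ leaves of its own, attached by edges of probability $\delta=cp/n^2$. Each leaf is a separate community.

Write $W=pn$. An active hidden spoke activates $cW$ leaves in expectation.

**LEMMA 5.** *For large $n$, $X(T)\le\varepsilon R_{\mathcal C}(T)$ for every set $T$ of at most $t$ nodes. In particular, the partition is $\varepsilon$-sealed.*

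**PROOF.** Let $\eta=\delta(1+n+kcW)=o(1)$. A spoke has influence at most $1+n+kcW$, so a leaf has influence at most $1+\eta$. Thus $\mu\le\eta$ on leaves, $\mu\le cW(1+\eta)$ on $B$, and $\mu=0$ elsewhere.

Both $X$ and $R_{\mathcal C}$ are additive over communities, and a leaf satisfies the claim once $\eta\le\varepsilon$. So let $T\subseteq C_0$ have size $j$ with $1\le j\le t$, and put $g=P_{\mathcal C}(T,h)$. Each spoke outside $T$ is activated with probability $gp$. Hence
$$R_{\mathcal C}(T)\ge gW,\qquad X(T)\le cW(1+\eta)(j+kpg).$$
If $h\in T$, then $g=1$. Otherwise
$$g=1-(1-p)^j\ge\frac{jp}{1+(j-1)p},$$
because $(1-p)^{j-1}(1+(j-1)p)\le1$. In both cases $j\le g(1/p+t-1)$. So $X(T)/R_{\mathcal C}(T)\le(1+\eta)\varepsilon c/c_0$, which is less than $\varepsilon$ for large $n$. □

The set $S=B\cup\{h\}$ has $k+1$ nodes and satisfies
$$R_{\mathcal C}(S)=(1+o(1))W,\qquad R(S)=(1+kc+o(1))W.\tag{10}$$

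### 5.2 Results

#### 5.2.1 Varying the size of the tested sets

**THEOREM 3.** *Let $K\ge2$, $t\ge1$ and $\varepsilon>0$. Consider symmetric networks with partitions such that $X(T)\le\varepsilon R_{\mathcal C}(T)$ whenever $|T|\le t$. The supremum $\Lambda$ of $R(S)/R_{\mathcal C}(S)$ over these instances and all $K$-sets $S$ satisfies*
$$1+\frac{\varepsilon(K-1)}{2\sqrt{K-1}+t-1}\ \le\ \Lambda\ \le\ 1+\varepsilon\min\{1+\sqrt K,\ \lceil K/t\rceil\}.$$

**PROOF.** For the lower bound, take $k=K-1$ and $p=1/\sqrt k$. Apply Lemma 5 and (10), and let $c\to c_0$.

The first upper bound is Theorem 1(b). For the second, split $S$ into $\lceil K/t\rceil$ sets of size at most $t$. Then use the subadditivity of $X$, the monotonicity of $R_{\mathcal C}$, and Lemma 1. □

For $t=1$ the lower bound is $1+\frac\varepsilon2\sqrt{K-1}$. So the coefficient of $\varepsilon$ in Theorem 1(b) is optimal up to a factor that tends to 2 as $K$ grows. By (6), the same is true of the factor $1+\sqrt K$ in Lemma 4.

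For all $t\le\sqrt K$ we have $\Lambda-1=\Theta(\varepsilon\sqrt K)$. Testing sets of that size therefore gives the same order of guarantee as testing single nodes.

In this tree, any two members of a community are connected with probability at least $\rho=1/k$. The order $1/\sqrt\rho$ in Theorem 1 is thus also optimal.

#### 5.2.2 Varying $K$ and $\varepsilon$

**THEOREM 4.** *Fix $K\ge1$, $\varepsilon>0$ and a community-based algorithm. The supremum of its loss factor over networks with $\varepsilon$-sealed partitions is*

*(a) at least $1+\varepsilon K$ on directed networks, even if all probabilities are 1;*

*(b) at least $\max\big\{1+\varepsilon,\ 1+\frac\varepsilon5\sqrt{(K-1)/(1+\varepsilon)}\big\}$ on symmetric networks, even on forests.*

**PROOF.** In each construction we choose a hidden set $B$ uniformly at random. The input of the algorithm does not depend on $B$, so its output $J$ is independent of $B$. We bound $R(J)$ on average over $B$, and some fixed $B$ then satisfies the same bound.

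(a) One community consists of a hub, $n$ nodes receiving an arc from the hub, and $n^2$ spokes sending an arc to the hub. Each spoke in a hidden $K$-set $B$ has arcs to $L=\lfloor\varepsilon n\rfloor$ sinks of its own. Each sink is a separate community.

A hidden spoke has $X=L$ and $R_{\mathcal C}=n+2$, and all other nodes have $X=0$. So the partition is $\varepsilon$-sealed. We have $R(B)\ge n+KL$, whereas
$$R(J)\le K+1+n+L|J\cap B|,\qquad \mathbb E|J\cap B|\le K^2/n^2.$$
The lower bound on the ratio tends to $1+\varepsilon K$.

(b) For the first term, fix $0<c<\varepsilon$ and take $n$ nodes with no edges between them. Give each node of a hidden $K$-set $B$ its own $n^2$ leaves, attached with probability $c/n^2$. Make every node a separate community.

A leaf has influence $1+o(1)$ and exit influence $o(1)$. A hidden node has exit influence $c+o(1)$. So the partition is $\varepsilon$-sealed for large $n$. Now $R(B)=K(1+c)$, while $\mathbb ER(J)\le K+o(1)$. Let $c\to\varepsilon$.

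For the second term we may assume $K\ge2$. Use the tree of Section 5.1 with $k=K-1$ and $t=1$. The leaves in $J$ contribute at most $K(1+\eta)$. Adding the hub to $J$ can only increase its influence, so
$$R(J)\le K(1+\eta)+K+1+W+cW\big(|J\cap B|+kp\big).$$
Since $\mathbb E|J\cap B|\le Kk/n$, we get $\mathbb ER(J)\le(1+kpc+o(1))W$. Compare this with (10), and let $c\to c_0=\varepsilon p/(1+kp^2)$. The supremum of the loss factor is at least
$$\frac{1+kc_0}{1+kpc_0}=1+\frac{\varepsilon kp(1-p)}{1+(1+\varepsilon)kp^2}.$$
Take $p=1/(2\sqrt{(1+\varepsilon)k})\le1/2$. The denominator is then $5/4$, and the numerator is at least $\frac\varepsilon4\sqrt{k/(1+\varepsilon)}$. □

Theorems 2(a) and 4(a) determine the directed loss factor to within the additive constant $1/(e-1)$. For symmetric networks we obtain the following.

**COROLLARY 1.** *Let $\Phi=1+\varepsilon+\varepsilon\sqrt{K/(1+\varepsilon)}$. On symmetric networks with $\varepsilon$-sealed partitions, CGA has loss factor at most $6\Phi$, and every community-based algorithm has worst-case loss factor at least $\Phi/7$. For $\varepsilon\ge1$, the same holds for $\varepsilon$-faithful partitions.*

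**PROOF.** If $\varepsilon\le1$, then $\varepsilon\sqrt K\le\sqrt2\,\varepsilon\sqrt{K/(1+\varepsilon)}$, and we use Theorem 2(c). If $\varepsilon\ge1$, then $\sqrt{\varepsilon K}\le\sqrt2\,\varepsilon\sqrt{K/(1+\varepsilon)}$, and we use Theorem 2(b).

For the lower bound, let $r$ be the maximum in Theorem 4(b). Since $\sqrt K\le1+\sqrt{K-1}$, we have $\Phi\le1+2\varepsilon+5(r-1)\le7r$. Sealed partitions are faithful, so this bound holds for both classes. □

## 6. CONCLUSIONS AND FUTURE WORK

A partition that preserves the influence of every node up to a fixed factor greater than 1 need not preserve the influence of $K$ seeds. The worst-case loss grows like $K$ in directed networks and like $\sqrt K$ in symmetric ones. Greedy selection is optimal up to a constant among algorithms that see only the edges inside communities. For sealed partitions, a constant loss factor is guaranteed exactly when $\varepsilon=O(1/K)$ in the directed case and $\varepsilon=O(1/\sqrt K)$ in the symmetric case.

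Two questions remain. The first concerns faithful partitions of symmetric networks as $\varepsilon\to0$, where our bounds have orders $1+\varepsilon\sqrt K$ and $1+\sqrt{\varepsilon K}$. We expect the former to be correct. The second is the best factor in Lemma 4, which lies between $\frac12\sqrt{K-1}$ and $1+\sqrt K$.
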